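\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tJ}{\tilde J}
\newcommand{\snr}{\mathsf{S}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\title{Extended Source Inversion in Heterogeneous Media:\\ Global Error Bounds down to the Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a smooth wave speed in three dimensions from transmitted waves whose sources are localized but unknown. We construct an extended source objective that is free of cycle-skipping, and determine how much random noise it tolerates. The target medium is assumed to be simple, so that its arrivals are single. Trial media range over a convex set that is merely bounded in $C^\infty$, and may produce caustics or trap rays. The objective combines a quadratic penalty on late firing of the extended source with the volume of the travel time metric. For isotropic sources of known energy, \emph{every} stationary point lies within $C_\gamma\epsilon^\gamma$ of the target for each $\gamma<1$, where $\epsilon$ is the source radius plus an effective noise level. The constants do not depend on frequency. For incoherent sources of a given radius in white noise, the guarantee persists until the noise-to-signal ratio is of the order of the fourth root of the number of data samples. This order is optimal: beyond it, no method can tell that the sources were fired.
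\end{abstract}

\section{Introduction}

Waveform inversion estimates a wave speed by fitting solutions of the wave equation to recorded data. At realistic sizes the fitting must be done by local descent, which finds only a stationary point. The least-squares misfit of oscillatory data has many stationary points far from the true medium, a failure known as cycle-skipping \cite{VO}. Source extension methods address it by enlarging the space of sources until every medium fits the data, and then penalizing the unphysical part of the source \cite{HNS,WG}.

Symes \cite{S21} analyzed such a method for one trace in a homogeneous fluid. He bounded the slowness error at stationary points in terms of the support radius of the unknown wavelet and the noise level. His paper leaves two questions open. Its appendix asks for an equally complete theory when the medium is heterogeneous. One of its remarks, supported by an experiment in \cite{SCM22}, suggests that much more noise can be tolerated when the noise is random.

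The published results for heterogeneous media stop short of an answer. Trace-by-trace extensions are asymptotic to a mean-square travel time misfit when both target and trial media have single arrivals, and this relation breaks down for multiple arrivals \cite{S24,SCM24}. The relation does not locate the stationary points of the travel time misfit, and nothing keeps a descent method within the single-arrival class. Nor does extension suffice by itself, as the example in \cite{S20} shows.

This paper answers both questions for transmission through a ball in $\bR^3$, when the target medium is simple. Suppose that there are $N$ unknown sources of radius $\mu$. Let the data contain an arbitrary error of relative size $\eta$, and Gaussian noise whose covariance has Hilbert--Schmidt norm $\nu$. We construct a reduced objective $\tJ$ which, for isotropic sources of unit energy, satisfies with high probability
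\[
 \partial_{m-m_*}\tJ[m]\ \ge\ c_0\|m-m_*\|_{L^2}^2-C\Big(\mu+\eta+\frac{1+\nu}{\sqrt N}\Big)\|m-m_*\|_{C^k}
\]
for \emph{all} trial slownesses $m$ (Theorem \ref{thm:main}). Here $m_*$ is the target and $\partial_f$ is the derivative in the direction $f$. No assumption is made about the rays of $m$, its distance from $m_*$, or the frequency content of the sources. The total noise energy does not appear in the bound, and may greatly exceed the signal energy. For incoherent sources in white noise, the tolerable noise level has the same order as the level at which the signal becomes undetectable (Theorem \ref{thm:threshold}). With many sources, inversion therefore succeeds on data in which no travel time can be picked from any single gather.

Several ingredients are known. The extension is a version of the volume source extension of Huang, Nammour and Symes \cite{HNS}. The role of pseudodifferential penalties in making a reduced objective smooth uniformly in frequency was identified by Stolk and Symes \cite{SS}. Berryman \cite{Be} observed that the media which are nowhere faster than the observed travel times form a convex set. Santal\'o's formula shows that a simple target has the least volume in that set; this is a classical proof of Mukhometov's conformal rigidity theorem \cite{Mu,Cr}. The square-root law for detecting a random signal is also classical \cite{Ur}. The main new step is to transfer the convexity of first arrival times to a quadratic form in the waveform data. Such a form responds to every back-propagated ray, whether or not it is a first arrival, and its derivative contains terms of uncontrolled sign caused by ray bending. Lemma \ref{lem:active} and Proposition \ref{prop:coarse} show that an exponentially weighted one-sided penalty absorbs these terms.

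There are other global approaches to wave speed recovery. The boundary control method \cite{Bel} uses the response to all controlled boundary sources. Carleman convexification \cite{KLZ,KLNR} builds convex functionals of a transformed wavefield for a known impulsive source, within a truncated or partly discretized model. Those results concern different data and do not treat unknown sources buried in noise.

The next two sections define the inverse problem and the objective. The fourth section proves the gradient inequality in the ray limit, the fifth proves it for the wave equation, and the sixth identifies the noise threshold. The Appendix contains the microlocal estimates. The results require full aperture and a simple target. The constants depend on the a priori classes of media and may be large, and we make no claim about numerical performance.

\section{An Acoustic Transmission Inverse Problem}

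Let $\Omega\subset\bR^3$ be the open unit ball, $S$ its boundary, and $\Omega_0=\{|z|\le r_0\}$ with $0<r_0<1$. We write $S^2$ for the sphere of directions, and put
\[
 \delta=(1-r_0)/8,\qquad \kappa=(1-r_0^2)^{1/2}.
\]
Fix $0<m_{\min}\le 1\le m_{\max}$ and numbers $M_1,M_2,\dots$. There are two classes of slownesses.
\begin{itemize}
\item The \emph{trial class} $M$ consists of all smooth $m$ with $m_{\min}\le m\le m_{\max}$, $m=1$ outside $\Omega_0$, and $\|m\|_{C^k}\le M_k$ for all $k\ge1$. It is convex, and compact in $C^\infty$.
\item The \emph{target class} $M_*$ is any closed subset of $M$ whose members are \emph{simple}. This means that the metric $m^2|dz|^2$ on $\overline\Omega$ has no trapped rays and no conjugate points.
\end{itemize}
In a simple medium any two points of $\overline\Omega$ are joined by exactly one ray in $\overline\Omega$. This ray minimizes travel time and depends smoothly on its endpoints. Simplicity is an open condition. See \cite{PSU} for these facts.

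Norms without subscripts are $L^2$ norms or operator norms. By interpolation, every difference $h$ of two members of $M$ satisfies
\begin{equation}\label{eq:interp}
 \|h\|_{C^k}\le C_{k,\gamma}\|h\|^\gamma\qquad(k\ge0,\ 0<\gamma<1).
\end{equation}

The real velocity potential $\varphi$, whose time derivative is the pressure, solves
\begin{equation}\label{eq:wave}
 m^2\varphi_{tt}-\Delta\varphi=0 .
\end{equation}
We encode Cauchy data in the \emph{state} $w=|\nabla|\varphi+im\varphi_t$, where $|\nabla|=\sqrt{-\Delta}$. States form the space $W=L^2(\bR^3;\mathbf C)$, regarded as a real Hilbert space. The energy is $\|w\|^2$, so the evolution $U_m(t)$ is unitary. Remote receivers in the direction $\theta$ record the radiation field
\[
 F[m]w\,(t,\theta)=\sqrt2\lim_{a\to\infty}a\,\varphi_t(a\theta,t+a)
\]
of the wave with state $w$ at time $0$. We use two facts from scattering theory \cite{LP,Fr}, neither of which requires a condition on rays.
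\begin{itemize}
\item[(F1)] $F[m]:W\to L^2(\bR\times S^2)$ is unitary.
\item[(F2)] A free wave ($m=1$) whose radiation field vanishes for $t>t_0$ vanishes for $|z|<t-t_0$.
\end{itemize}
Let $T=2m_{\max}+12$. The data space is $\cD=L^2([-2,T-1]\times S^2)$. Its members are extended by zero, and $\one_\cD$ is the orthogonal projection onto it. For $d\in\cD$, the free wave with radiation field $d$ vanishes in $\Omega$ for $t\ge T$, and so solves \eqref{eq:wave} for those times. Hence
\begin{equation}\label{eq:backprop}
 F[m]^Td=U_m(-T)\mathcal Rd,\qquad \mathcal R=U_1(T)F[1]^T,
\end{equation}
where the superscript $T$ on an operator denotes its adjoint. Thus $F[m]^T$ acts on data by back-propagation for a finite time.

A source is represented by the state that it leaves at time $0$. For $x\in S$ and $0<\mu\le\delta$, let $W_\mu(x)$ be the space of states whose Cauchy data vanish for $|z-x|>\mu$. The \emph{radiation pattern} $\pi_w$ is the image of the measure $|\hat w(\xi)|^2d\xi$ under $\xi\mapsto\xi/|\xi|$, normalized to have total mass $\|w\|^2$. For example, a point radiator with wavelet $f\in H^1(\bR)$ supported in $[-\mu,0]$ produces $\varphi=f(t-|z-x|)/(4\pi|z-x|)$ for $t\le0$. Its state lies in $W_\mu(x)$ and its radiation pattern is uniform.

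The data consist of $N$ gathers
\begin{equation}\label{eq:data}
 d_j=\one_\cD F[m_*]w_j+e_j+n_j,\qquad j=1,\dots,N,
\end{equation}
with $m_*\in M_*$, together with records $n_j'$ of noise alone. We make the following hypotheses. Throughout, deterministic vectors count as Gaussian.
\begin{itemize}
\item[(H1)] $S$ is divided into $N$ cells of equal area and diameter at most $C_0N^{-1/2}$, and the known point $x_j$ lies in the $j$th cell.
\item[(H2)] The pair $(w_j,e_j)$ is Gaussian in $W_\mu(x_j)\times\cD$, and $\bE\|e_j\|^2\le\eta^2\le1$. Moreover $\bE\pi_{w_j}=\varpi_j(\theta)\,d\theta/4\pi$, where $\Lambda^{-1}\le\varpi_j\le\Lambda$.
\item[(H3)] The vectors $n_j,n_j'\in\cD$ are centered Gaussians with the same covariance, whose Hilbert--Schmidt norm is at most $\nu$. All the $(w_j,e_j)$, $n_j$ and $n_j'$ are independent.
\end{itemize}
We call the sources \emph{calibrated} if $\varpi_j\equiv1$ for all $j$. Point radiators with arbitrary, different wavelets of unit energy are calibrated. With these sources, deterministic $e_j$ and $\nu=0$, one has the heterogeneous analogue of the problem in \cite{S21}, and the noise records are not needed.

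\begin{quote}
\textbf{Inverse Problem:} estimate $m_*$ from the $d_j$ and $n_j'$, without knowing the sources, the errors, or the noise covariances.
\end{quote}

Constants $C,c>0$ depend only on $M$, $M_*$, $C_0$, $\Lambda$ and the fixed cutoff functions below. Constants $C_s$ may also depend on the three penalty parameters introduced next. None depends on $\mu,\eta,\nu,N$ or on the frequency content of the data.

\section{Extended Source Inversion}

The extension replaces $W_\mu(x_j)$ by all of $W$. To define the penalty, consider energy located at $z$ at time $0$ and moving in the direction $\omega\in S^2$. For $x\in S$ put
\begin{equation}\label{eq:q}
 \ell=(x-z)\cdot\omega,\qquad \rho=|z+\ell\omega-x|,\qquad q=\ell-K\rho^2 .
\end{equation}
In free motion this energy passes closest to $x$ at time $\ell$, at distance $\rho$. So $q$ is positive only for energy that passes near the source point too late. We take $R=2+2T/m_{\min}$ and $K=(R+1)/\delta^2$.

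Fix three smooth functions:
\begin{itemize}
\item $G:[-1,1]\to[0,1]$, with $G(a)=0$ for $a\le\kappa/4$ and $G(a)=a$ for $a\ge\kappa/2$;
\item $\chi:\bR^3\to[0,1]$ of compact support, with $\chi=0$ for $|z|\le1-4\delta$ and $\chi=1$ for $1-3\delta\le|z|\le R$;
\item a nondecreasing $\Theta$, with $\Theta'=1$ on $[0,1]$ and $\Theta=0$ on $[4,\infty)$.
\end{itemize}
The penalty symbol, with parameters $s\ge1$, $K'\ge1$ and $0<r\le\delta$, is
\begin{equation}\label{eq:symbol}
 b_x=b^{(1)}+b^{(2)},\qquad
 b^{(1)}=\chi(z)\,G(-x\cdot\omega)\,\frac{e^{sq}-1}{s},\qquad
 b^{(2)}=K'r^2\,\Theta\Big(\frac{|z-x|^2}{r^2}\Big).
\end{equation}
The first term penalizes lateness. The second is, up to an additive constant, a truncation of the familiar squared distance to the source.

Let $B_x$ be the Weyl quantization of $b_x(z,\xi/|\xi|)$, cut off smoothly near $\xi=0$. It is bounded and self-adjoint. Choose $b_0>\sup_x\|B_x\|$ and $0<\alpha^2\le1/(4b_0)$. Put $\tilde B_j=B_{x_j}+b_0I$, and let $A_j$ be the positive square root of $\tilde B_j(I-\alpha^2\tilde B_j)^{-1}$. The extended objective is
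\[
 J_\alpha[m,w;d]=\frac1N\sum_{j}\Big(\|F[m]w_j-d_j\|^2+\alpha^2\|A_jw_j\|^2\Big)+\alpha^2V[m],
 \qquad V[m]=\frac1{12\pi}\int_\Omega m^3\,dz .
\]

\begin{proposition}\label{prop:reduce}
Let $Q_x[m]$ be the compression of $F[m]B_xF[m]^T$ to $\cD$, and put $P[m;d]=N^{-1}\sum_j\langle Q_{x_j}[m]d_j,d_j\rangle$. Then
\[
 \min_{w\in W^N}J_\alpha[m,w;d]=\alpha^2\Big(V[m]+P[m;d]+\frac{b_0}{N}\sum_j\|d_j\|^2\Big).
\]
\end{proposition}

\begin{proof}
By (F1), the normal equation is $(I+\alpha^2A_j^2)w_j=F[m]^Td_j$. Its solution is $w_j=(I-\alpha^2\tilde B_j)F[m]^Td_j$. The corresponding value of the $j$th summand is $\|d_j\|^2-\langle w_j,F[m]^Td_j\rangle=\alpha^2\langle\tilde B_jF[m]^Td_j,F[m]^Td_j\rangle$.
\end{proof}

We discard the constant and the factor $\alpha^2$, and subtract the response to the noise records. The \emph{reduced objective} is
\begin{equation}\label{eq:reduced}
 \tJ[m]=V[m]+P[m;d]-P[m;n'] .
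\end{equation}
It is evaluated by back-propagating each record once. Rays and travel times enter only its analysis.

Let $\Phi_m^t$ be the ray flow on $\bR^3\times S^2$, generated by the Hamiltonian $|\xi|/m(z)$. Given $m_*$, define
\[
 \Psi_m=\Phi_m^{-T}\circ\Phi_{m_*}^{T}.
\]
This map follows a ray forward through the target and then backward through the trial medium. For smooth $f$ supported in $\Omega_0$, $\partial_f$ denotes the derivative with respect to $m$ in the direction $f$, with $m_*$ fixed.

\begin{proposition}\label{prop:egorov}
The operator $Q_x[m]$ is twice differentiable in $m$ in operator norm. There is an integer $k$ such that the following hold for all $x\in S$ and $m\in M$.
\begin{enumerate}
\item $\|\partial_fQ_x[m]\|\le C_s\|f\|_{C^k}$ and $\|\partial_f\partial_{f'}Q_x[m]\|\le C_s\|f\|_{C^k}\|f'\|_{C^k}$.
\item If $m_*\in M_*$, $w\in W_\mu(x)$ and $d=\one_\cD F[m_*]w$, then
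\[
 \Big|\langle\partial_fQ_x[m]\,d,d\rangle-\int_{S^2}\partial_f(b_x\circ\Psi_m)(x,\theta)\,d\pi_w(\theta)\Big|\le C_s\,\mu\,\|f\|_{C^k}\|w\|^2 .
\]
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Writing $\av$ for the average over $x\in S$, over $\theta\in S^2$, or over both, we are led to the \emph{ray objective}
\[
 J_0[m]=V[m]+\av_{x,\theta}\,b_x(\Psi_m(x,\theta)).
\]

\section{The Gradient along Rays}

Fix $m_*\in M_*$ and $m\in M$, and put $h=m-m_*$. A dot denotes $\partial_h$. For $(x,\theta)\in S\times S^2$, the \emph{true ray} $\gamma_*$ is the $m_*$-ray starting at $(x,\theta)$. The \emph{trial ray} is the $m$-ray that agrees with it at time $T$. At time $0$ the trial ray is at $(z,\omega)=\Psi_m(x,\theta)$. We evaluate $\ell,\rho,q,b^{(1)},b^{(2)}$ at this point, and write
\[
 X=z-x,\qquad g=G(-x\cdot\omega),\qquad g_*=G(-x\cdot\theta).
\]
Note that $|X|,|z|<R$, and that $|\dot z|+|\dot\omega|\le C\|h\|_{C^1}$.

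The true ray meets $\Omega_0$ exactly when $(x,\theta)$ lies in $\Gamma=\{-x\cdot\theta\ge\kappa\}$. Outside $\Gamma$ we have $\Psi_m(x,\theta)=(x,\theta)$ for every trial medium. For inward $\theta$, let $y\in S$ be the exit point of the true ray. By simplicity, $(x,\theta)\mapsto(x,y)$ is a diffeomorphism onto the pairs with $y\ne x$. It maps $\Gamma$ onto $\{|x-y|\ge2\kappa\}$, and there the measures $d\theta$ and $dy$ are comparable.

Let $L_m(\gamma)=\int_\gamma m\,dl$, and let $\tau_m(x,y)$ be its minimum over paths from $x$ to $y$. Write $L_*$ and $\tau_*$ when $m=m_*$. The first arrival residual
\[
 u(x,y)=\tau_*(x,y)-\tau_m(x,y)
\]
is Lipschitz and symmetric. It need not be differentiable, since $m$ may have caustics.

Santal\'o's formula \cite{PSU} expresses the integral of a function over the unit tangent bundle as an integral over the rays entering through $S$, with weight $|x\cdot\theta|$. Applied to the function $f/m_*$, it gives
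\begin{equation}\label{eq:santalo}
 \frac1{4\pi}\int_\Omega m_*^2f\,dz=\av_x I_x[f],\qquad I_x[f]=\av_\theta\Big(g_*\int_{\gamma_*}f\,dl\Big).
\end{equation}
Put $c_0=m_{\min}/4\pi$. Since $m^2h=(m+m_*)h^2+m_*^2h$ and $\int_{\gamma_*}h\,dl=L_m(\gamma_*)-\tau_*\ge-u$, where $\gamma_*$ is taken from $x$ to $y$, we obtain
\begin{equation}\label{eq:volume}
 \dot V\ge2c_0\|h\|^2+\av_xI_x[h],\qquad I_x[h]\ge-\av_\theta(\one_\Gamma\,g_*u).
\end{equation}
The penalty must compensate for the last term.

Call $(x,\theta)\in\Gamma$ \emph{active} if $x\cdot\omega\le0$ and $q\ge-\delta$. The next lemma does not assume that the trial ray is minimizing or free of conjugate points.

\begin{lemma}\label{lem:active}
For an active pair, $\chi=1$ near $z$, and
\[
 q+\rho^2\le u,\qquad \dot q\ge q-C\rho^2 .
\]
\end{lemma}

\begin{proof}
Put $Y=z+\ell\omega-x$, so that $Y\perp\omega$ and $|Y|=\rho$. From $q\ge-\delta$ and $\ell\le R$ we get $\ell\ge-\delta$ and $\rho\le\delta$. Since $x\cdot\omega\le0$, the points $z_a=x+Y+a\omega$ with $a\le3\delta$ satisfy $|z_a|\ge1-4\delta$, and $z=z_{-\ell}$ satisfies $|z|\ge1-2\delta$. Thus $\chi=1$ near $z$, and the trial ray is at $z_a$ at time $\ell+a$ for all $a\le3\delta$.

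The true and trial rays coincide from the moment at which the true ray last leaves $\Omega_0$, and reach $y$ at time $\tau_*$. Hence the trial ray meets $\Omega_0$, and does so only at times in $[\ell+3\delta,\tau_*-8\delta]$.

Let $\gamma$ be the path that runs straight from $x$ to $z_\delta$ and then follows the trial ray to $y$. Its first segment avoids $\Omega_0$ and has length at most $\delta+\rho^2/2\delta$. Since $K\ge1+1/2\delta$,
\begin{equation}\label{eq:length}
 \tau_m\le L_m(\gamma)\le\tau_*-\ell+\rho^2/2\delta\le\tau_*-q-\rho^2 .
\end{equation}
This is the first inequality.

Let $E=L_*(\gamma)-\tau_*$, so that $0\le E\le C$. Let $H(z,\omega)$ be the integral of $h\,dl$ over the $m$-ray starting at $(z,\omega)$, for $0\le t\le T$. On the trial ray $H=L_m(\gamma)-L_*(\gamma)$, so \eqref{eq:length} gives
\begin{equation}\label{eq:H}
 -H\ge E+q .
\end{equation}
We claim that the differential of $H$ on $\bR^3\times S^2$ satisfies
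\begin{equation}\label{eq:dH}
 |dH(z,\omega)|\le C\sqrt E .
\end{equation}
A unit variation of $(z,\omega)$ displaces the trial ray by a field $Z(t)$ that is bounded in $C^1$. Choose $\psi(t)$, bounded in $C^1$, equal to $1$ on $[\ell+3\delta,\tau_*-8\delta]$ and supported in $(\ell+\delta,\tau_*)$. Put $\gamma_a=\gamma+a\psi Z$. The derivative of $L_m(\gamma_a)$ at $a=0$ vanishes, because the deformed part of $\gamma$ is an $m$-ray. Since $\psi=1$ wherever the ray meets $\Omega_0$, the variation of $H$ is therefore $-E'(0)$, where $E(a)=L_*(\gamma_a)-\tau_*$. But $E(a)\ge0$ by the definition of $\tau_*$, and $|E''(a)|\le C$ for $|a|\le c$. Hence $|E'(0)|\le E/a+Ca$ for $0<a\le c$, which proves \eqref{eq:dH}.

Now vary $m$. The variation of the Hamiltonian is $-h|\xi|/m^2$, and its integral along the ray starting at $(z,\xi)$ is $-|\xi|H(z,\xi/|\xi|)$, since $m=1$ near $z$. The data at time $T$ are held fixed. By first-order Hamiltonian perturbation theory, $(\dot z,\dot\xi)$ is then the Hamiltonian vector field of $|\xi|H$. With $\perp$ denoting the component orthogonal to $\omega$, it follows that
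\begin{equation}\label{eq:pert}
 \omega\cdot\dot z=H,\qquad |\dot z^\perp|+|\dot\omega|\le C|dH| .
\end{equation}
Differentiating \eqref{eq:q} gives $\dot\ell=-H-Y\cdot\dot\omega$ and $\partial_h(\rho^2)=2Y\cdot(\dot z+\ell\dot\omega)$. By \eqref{eq:H}--\eqref{eq:pert},
\[
 \dot q\ge q+E-C\rho\sqrt E\ge q-C\rho^2 .\qedhere
\]
\end{proof}

Thus $q$ never exceeds $u$ on active pairs. Conversely, the two nearly agree where $u$ is nearly stationary. Gradients on $S$ below are tangential.

\begin{lemma}\label{lem:compare}
Suppose that $u(x,\cdot)$ is differentiable at $y$, that $u(x,y)\ge-\delta$, and that an $m$-shortest path from $x$ to $y$ meets $\Omega_0$. Let $\theta_1$ be its initial direction. Then $-x\cdot\theta_1\ge\kappa$, and
\[
 |q-u|\le C|\nabla_yu|^2,\qquad |\omega-\theta_1|+|X+u\theta_1|\le C|\nabla_yu| .
\]
\end{lemma}

\begin{proof}
Let $\omega_1$ and $\omega_*$ be the directions of the shortest path and the true ray at $y$. Since the shortest path meets $\Omega_0$ and is straight outside it, $-x\cdot\theta_1\ge\kappa$ and $y\cdot\omega_1\ge\kappa$. Also $y\cdot\omega_*\ge0$. The tangential components of $\omega_1$ and $\omega_*$ are $\nabla_y\tau_m$ and $\nabla_y\tau_*$. Consequently
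\begin{equation}\label{eq:angles}
 |\nabla_yu|\le|\omega_*-\omega_1|\le C|\nabla_yu| .
\end{equation}
Consider the smooth map $\omega'\mapsto\Phi_m^{-\tau_*}(y,\omega')$. Its value at $\omega_*$ is $(z,\omega)$, and its value at $\omega_1$ is $(x-u\theta_1,\theta_1)$. This gives the second estimate.

Pull $\ell$ and $\rho^2$ back by this map. At $\omega_1$ we have $\ell=u$ and $\rho=0$. There $d\ell=-\theta_1\cdot dz+u\,\theta_1\cdot d\omega=0$, by the Gauss lemma and $|\omega|=1$. So $q$ has value $u$ and zero differential at $\omega_1$, and Taylor's theorem gives the first estimate.
\end{proof}

\begin{proposition}\label{prop:coarse}
For all sufficiently large $s$, every $x\in S$, and every measurable weight $\varpi(\theta)$ with values in $[\Lambda^{-1},\Lambda]$,
\[
 \av_\theta(\varpi\,\dot b^{(1)})+I_x[h]\ \ge\ \kappa\av_\theta(\one_\Gamma|u|)-C_1/s .
\]
The constant $C_1$ is independent of $s$, $K'$ and $r$.
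\end{proposition}

\begin{proof}
Fix $x$ and put $\cZ=\int_Se^{su(x,y)}dy$. We first show that $\Delta_yu\ge-C$ in the sense of distributions on $S$. For $|x-y|<16\delta$ both travel times equal $|x-y|$, so $u=0$. For $|x-y|>8\delta$, the function $\tau_*(x,\cdot)$ is bounded in $C^2$. An $m$-shortest path to such a $y$ ends in a straight segment of length $\delta$, starting at some point $y_1$. Then $\tau_m(x,y')\le\tau_m(x,y_1)+|y'-y_1|$ for $y'$ near $y$, with equality at $y$. So $\tau_m(x,\cdot)$ is uniformly semiconcave, and the claim follows. Integration by parts now gives
\begin{equation}\label{eq:ibp}
 s\int_Se^{su}|\nabla_yu|^2dy\le C\cZ .
\end{equation}

By \eqref{eq:ibp}, the set where $|\nabla_yu|^2\le2C/s$ carries at least half of the integral $\cZ$. Its subset $S'$ on which $u>0$ carries at least $\cZ/2-4\pi$. Where $u>0$, every $m$-shortest path meets $\Omega_0$, so Lemma \ref{lem:compare} applies almost everywhere on $S'$. For large $s$ it gives $q\ge u-C/s\ge-\delta$ and $-x\cdot\omega\ge\kappa/2$. The corresponding pair is therefore active, unless it lies outside $\Gamma$, in which case $q=0$ and $su\le C$. Writing $\mathcal A$ for the active set, we conclude that
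\begin{equation}\label{eq:mass}
 \av_\theta(\one_{\mathcal A}\,g\,e^{sq})\ge c\cZ-C .
\end{equation}

For an inactive pair, either $\dot b^{(1)}=0$ or $q<-\delta$. In both cases $|\dot b^{(1)}|\le C/s$. For an active pair, Lemma \ref{lem:active} gives $(1+s\rho^2)e^{sq}\le e^{su}$, and hence
\[
 s\,\dot b^{(1)}=s\,ge^{sq}\dot q+\dot g\,(e^{sq}-1)\ge g\,sq\,e^{sq}-C(e^{su}+1).
\]
For every $L>0$ and real $a$ one has $ae^a\ge Le^a-e^L$. With \eqref{eq:mass}, this yields
\[
 s\av_\theta(\varpi\,\dot b^{(1)})\ge L\Lambda^{-1}(c\cZ-C)-\Lambda e^L-C\cZ-C .
\]
On $\Gamma$ we have $-g_*u\ge\kappa|u|-2\max(u,0)\ge\kappa|u|-2e^{su}/s$. So \eqref{eq:volume} gives
\[
 s\,I_x[h]\ge s\kappa\av_\theta(\one_\Gamma|u|)-C\cZ .
\]
Add the last two displays, and choose $L$, independently of $s$, so that the coefficient of $\cZ$ is nonnegative.
\end{proof}

The second term of the symbol removes the error $C_1/s$ when the weight is constant.

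\begin{proposition}\label{prop:ray}
There are $K'$, $r$ and $s_0$, depending only on $M$, $M_*$ and $\Lambda$, such that for all $s\ge s_0$, $m_*\in M_*$ and $m\in M$,
\[
 \dot b^{(2)}\ge-\frac{c_0}{2\Lambda}\|h\|^2\quad\text{pointwise},\qquad\text{and}\qquad \partial_hJ_0[m]\ge c_0\|h\|^2 .
\]
\end{proposition}

\begin{proof}
The parameters are chosen in the order $K'$, $r$, $s_0$. The required size of $K'$ appears at the end of the proof, and does not depend on $r$ or $s$.

Taylor's theorem on the segment from $m$ to $m_*$, where $\Psi_{m_*}$ is the identity, gives
\begin{equation}\label{eq:taylor}
 \dot X=X+O(\|h\|_{C^2}^2),\qquad \dot\omega=\omega-\theta+O(\|h\|_{C^2}^2).
\end{equation}
Write $\Theta'$ for $\Theta'(|X|^2/r^2)$. Where it is nonzero, $|X|\le\min(2r,C\|h\|_{C^2})\le Cr^{1/2}\|h\|_{C^2}^{1/2}$. By \eqref{eq:interp} with $\gamma=4/5$,
\begin{equation}\label{eq:b2}
 \dot b^{(2)}=2K'\Theta'X\cdot\dot X\ge2K'\Theta'|X|^2-CK'r^{1/2}\|h\|^2\ge2K'\Theta'|X|^2-\frac{c_0}{2\Lambda}\|h\|^2,
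\end{equation}
once $r$ is small in terms of $K'$. This proves the first assertion. Combining it with \eqref{eq:volume} and Proposition \ref{prop:coarse}, we find
\[
 \partial_hJ_0\ge\tfrac32c_0\|h\|^2+\kappa\av_{x,\theta}(\one_\Gamma|u|)-C_1/s .
\]
The second assertion follows unless
\begin{equation}\label{eq:near}
 \tfrac12c_0\|h\|^2+\kappa\av_{x,\theta}(\one_\Gamma|u|)\le C_1/s ,
\end{equation}
which we now assume.

For large $s$, \eqref{eq:near} and \eqref{eq:interp} place $m$ in a fixed compact set of simple media. Then $u$ is bounded in $C^\infty(\Gamma)$, and interpolation with \eqref{eq:near} gives
\[
 v:=|u|+|\nabla_xu|+|\nabla_yu|\le Cs^{-2/3}\quad\text{on }\Gamma .
\]
For $(x,y)\in\Gamma$ the chord meets $\Omega_0$, so the $m$-shortest path does too, and Lemma \ref{lem:compare} applies. Exchanging $x$ and $y$ in \eqref{eq:angles} gives $|\theta_1-\theta|\le C|\nabla_xu|$. With \eqref{eq:taylor}, we obtain
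\[
 |q-u|\le Cv^2,\qquad \rho+|X|+|\omega-\theta|+|g-g_*|\le Cv,\qquad |\dot g|\le C(v+\|h\|_{C^2}^2).
\]
For large $s$, every pair in $\Gamma$ is therefore active, with $g\ge\kappa/2$ and $|X|\le r$. Also $g_*u=gq+O(v^2)$. Lemma \ref{lem:active} gives
\[
 \dot b^{(1)}-g_*u\ \ge\ g\,(e^{sq}-1)\,q-C(1+e^{sq})v^2-|\dot g|\,\frac{|e^{sq}-1|}{s}.
\]
If $sq>1$, the first term on the right is at least $ce^{sq}/s$. The others total at most $Ce^{sq}(s^{-4/3}+|\dot g|/s)$ in magnitude, and $\dot g\to0$ uniformly as $s\to\infty$. So the right side is nonnegative for large $s$. If $sq\le1$, the first term is nonnegative and $|e^{sq}-1|/s\le2|q|\le Cv$. In both cases
\begin{equation}\label{eq:b1}
 \dot b^{(1)}-g_*u\ge-Cv^2-C\|h\|_{C^2}^4 .
\end{equation}

It remains to bound $v$ by $X$. For the exponential map of $m$ at $y$, we have $z=\exp_y(-\tau_*\omega_*)$ and $x=\exp_y(-\tau_m\omega_1)$. Its differential at $-\tau_m\omega_1$ is uniformly invertible, because $m$ lies in a compact set of simple media. The two arguments differ by $O(v)$. For large $s$, \eqref{eq:angles} therefore gives
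\[
 |X|^2\ge c\,|\tau_*\omega_*-\tau_m\omega_1|^2=c\,(u^2+\tau_*\tau_m|\omega_*-\omega_1|^2)\ge c'(u^2+|\nabla_yu|^2).
\]
By symmetry of $u$, the functions $|\nabla_xu|^2$ and $|\nabla_yu|^2$ have the same integral over $\{|x-y|\ge2\kappa\}$. Hence $\av_{x,\theta}(\one_\Gamma v^2)\le C\av_{x,\theta}|X|^2$. Adding \eqref{eq:volume}, \eqref{eq:b2} with $\Theta'=1$, and \eqref{eq:b1},
\[
 \partial_hJ_0\ge\tfrac32c_0\|h\|^2+(2K'-C_2)\av_{x,\theta}|X|^2-C\|h\|_{C^2}^4 ,
\]
where $C_2$ is independent of $K'$, $r$ and $s$. Take $K'\ge C_2/2$. By \eqref{eq:interp} the last term is $O(\|h\|^3)$, and by \eqref{eq:near} it is smaller than $\frac12c_0\|h\|^2$ for large $s$.
\end{proof}

\section{Stationary Points}

From now on $K'$ and $r$ are as in Proposition \ref{prop:ray}, and $s\ge s_0$. The penalty thus depends on the a priori classes, but not on the target or the data.

Let $M'\subset M$ be convex. Call $m\in M'$ \emph{stationary on $M'$} if $\partial_{m'-m}\tJ[m]\ge0$ for all $m'\in M'$. This includes all critical points and all constrained local minimizers.

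\begin{theorem}\label{thm:main}
Assume (H1)--(H3) and $m_*\in M_*$. For $p\ge1$, put
\[
 \epsilon=\mu+\eta+\frac{p\,(1+\nu)}{\sqrt N}.
\]
There is a fixed integer $k$ such that, with probability at least $1-e^{-p}$, the following hold simultaneously for all $m\in M$ and all convex $M'$ with $m_*\in M'\subset M$.
\begin{enumerate}
\item If the sources are calibrated, then
\begin{equation}\label{eq:main}
 \partial_{m-m_*}\tJ[m]\ge c_0\|m-m_*\|^2-C_s\,\epsilon\,\|m-m_*\|_{C^k}.
\end{equation}
Every stationary point $m$ on $M'$ satisfies
\[
 \|m-m_*\|_{C^l}\le C_{s,l,\gamma}\,\epsilon^\gamma\qquad\text{for all } l\ge0,\ 0<\gamma<1 .
\]
If $M'$ is finite-dimensional, this holds with $\gamma=1$ and a constant depending on $M'$.
\item Without calibration,
\begin{equation}\label{eq:uncal}
 \partial_{m-m_*}\tJ[m]\ge c_0\|m-m_*\|^2-C_1/s-C_s\epsilon .
\end{equation}
Every stationary point on $M'$ satisfies $c_0\|m-m_*\|^2\le C_1/s+C_s\epsilon$.
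\end{enumerate}
\end{theorem}

\begin{proof}
We estimate the mean of the derivative, and then its fluctuation.

In $\bE\,\partial_f\tJ$, the terms linear in $n_j$ vanish, and the terms quadratic in $n_j$ and $n_j'$ cancel. By Proposition \ref{prop:egorov}, item 1, the terms containing $e_j$ are at most $C_s\eta\|f\|_{C^k}$ in magnitude. By item 2 and (H2),
\begin{equation}\label{eq:mean}
 \Big|\bE\,\partial_f\tJ[m]-\partial_fV[m]-\frac1N\sum_j\av_\theta\big(\varpi_j\,\partial_f(b_{x_j}\circ\Psi_m)(x_j,\theta)\big)\Big|\le C_s(\mu+\eta)\|f\|_{C^k}.
\end{equation}

For a Gaussian vector $d$ with mean $\bar d$ and covariance $\Sigma$, and a bounded symmetric operator $Q$,
\[
 \operatorname{Var}\langle Qd,d\rangle=2\operatorname{tr}(Q\Sigma Q\Sigma)+4\langle\Sigma Q\bar d,Q\bar d\rangle
 \le\|Q\|^2\big(2\|\Sigma\|_{\rm HS}^2+4\|\Sigma\|_{\rm HS}\|\bar d\|^2\big).
\]
For each $d_j$ and $n_j'$ we have $\|\bar d\|\le C$ and $\|\Sigma\|_{\rm HS}\le\nu+C$, since the covariance of the signal plus $e_j$ has bounded trace.

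Put $Y(m,f)=\partial_f\tJ[m]-\bE\,\partial_f\tJ[m]$, for $m\in M$ and $\|f\|_{C^{k+4}}\le1$. By independence and Proposition \ref{prop:egorov}, item 1, the standard deviation of $Y(m,f)-Y(m',f')$ is at most
\[
 C_s(1+\nu)N^{-1/2}\big(\|m-m'\|_{C^k}+\|f-f'\|_{C^k}\big).
\]
This increment is a centered Gaussian polynomial of degree at most two. By hypercontractivity, its Orlicz norm for $\psi_1(a)=e^a-1$ obeys the same bound. In the $C^k\times C^k$ metric, the logarithm of the covering number of the index set at scale $a$ is $O(a^{-3/4})$ \cite[Theorem 2.7.1]{VW}, which is integrable at $0$. Also $Y(m,0)=0$. The chaining inequality \cite[Theorem 2.2.4]{VW} bounds the $\psi_1$ norm of the supremum by the increment constant times this entropy integral. Replacing $k$ by $k+4$, we obtain with probability at least $1-e^{-p}$
\begin{equation}\label{eq:fluct}
 |Y(m,f)|\le C_s\,p\,(1+\nu)N^{-1/2}\|f\|_{C^k}\qquad\text{for all }m\in M\text{ and all }f .
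\end{equation}

Suppose that the sources are calibrated. The function $x\mapsto\av_\theta\partial_f(b_x\circ\Psi_m)(x,\theta)$ has Lipschitz constant at most $C_s\|f\|_{C^k}$. So (H1), \eqref{eq:mean} and \eqref{eq:fluct} give
\begin{equation}\label{eq:close}
 |\partial_f\tJ[m]-\partial_fJ_0[m]|\le C_s\epsilon\|f\|_{C^k}.
\end{equation}
Proposition \ref{prop:ray} now yields \eqref{eq:main}. At a stationary point the left side of \eqref{eq:main} is nonpositive, so $c_0\|h\|^2\le C_s\epsilon\|h\|_{C^k}$. By \eqref{eq:interp}, $\|h\|\le C_{s,\gamma}\epsilon^{1/(2-\gamma)}$ for every $\gamma<1$. A second use of \eqref{eq:interp} gives the $C^l$ bounds. In finite dimensions, use the equivalence of norms instead.

Without calibration, apply Proposition \ref{prop:coarse} at each $x_j$ with $\varpi=\varpi_j$, and use the first assertion of Proposition \ref{prop:ray}. For $f=h$, the average over $j$ in \eqref{eq:mean} is then at least
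\[
 -\frac1N\sum_jI_{x_j}[h]-\frac{C_1}s-\frac{c_0}2\|h\|^2 .
\]
Since $I_x[h]$ is uniformly Lipschitz in $x$, its average over the $x_j$ differs from $\av_xI_x[h]$ by $O(N^{-1/2})$. Now \eqref{eq:volume} and \eqref{eq:fluct} give \eqref{eq:uncal}.
\end{proof}

\noindent\textbf{Remark.} For deterministic sources and errors, with $\nu=0$, the conclusions hold surely with $\epsilon=\mu+\eta+N^{-1/2}$. Item 1 is then a bound of the type sought in \cite{S21}, for a function in place of a number. Item 2 shows that any prescribed accuracy can be reached with unknown source strengths and radiation patterns, by taking $s$ large, provided that $\epsilon$ is small enough.

\begin{corollary}\label{cor:descent}
Let the sources be calibrated, and let $M'\ni m_*$ be a closed, convex, finite-dimensional subset of $M$. Let $m^0,m^1,\dots$ be the iterates of $L^2$ projected gradient descent for $\tJ$ on $M'$. There are a step size $a>0$ and a constant $C'$, independent of $\mu,\eta,\nu,N$ and of frequency, such that on the event in Theorem \ref{thm:main}
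\[
 \|m^i-m_*\|^2\le(1-ac_0)^i\|m^0-m_*\|^2+C'\epsilon^2\qquad\text{for every }m^0\in M' .
\]
\end{corollary}

\begin{proof}
At $m=m_*$ we have $X=0$ and $q=0$. The computation leading to \eqref{eq:pert} gives $\partial_f(b_x\circ\Psi_m)=-g_*\int_{\gamma_*}f\,dl$ there. So $\partial_fJ_0[m_*]=0$ by \eqref{eq:santalo}. By \eqref{eq:close} and the smoothness of $J_0$, the gradient of $\tJ$ in the affine hull of $M'$ has norm at most $C'(\|m-m_*\|+\epsilon)$. Projection onto $M'$ does not increase the distance to $m_*$. With $h^i=m^i-m_*$, inequality \eqref{eq:main} gives
\[
 \|h^{i+1}\|^2\le(1-2ac_0)\|h^i\|^2+C'a\epsilon\|h^i\|+C'a^2(\|h^i\|+\epsilon)^2\le(1-ac_0)\|h^i\|^2+C''a\epsilon^2
\]
for small $a$. Iterate this inequality and enlarge $C'$.
\end{proof}

\section{The Noise Threshold}

We now specialize to white noise and to sources that emit short incoherent bursts. Fix a wavelength parameter $0<\lambda\le\mu/\pi$. Consider the states with $\varphi=0$ for which $\varphi_t$ is a combination of Dirichlet eigenfunctions of the ball $|z-x_j|<\mu$ with eigenvalues at most $\lambda^{-2}$. They form a subspace of $W_\mu(x_j)$ whose dimension $n_\lambda$ is comparable to $(\mu/\lambda)^3$, by Weyl's law. Let $w_j$ be a standard Gaussian vector in this subspace, divided by $\sqrt{n_\lambda}$. Its law is invariant under rotations about $x_j$ and $\bE\|w_j\|^2=1$, so these sources are calibrated.

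The raw observations are
\begin{equation}\label{eq:raw}
 \one_\cD F[m_*]w_j+\sigma\xi_j\quad\text{and}\quad\sigma\xi_j',\qquad j=1,\dots,N,
\end{equation}
where $\xi_j,\xi_j'$ are standard white noises on $\cD$ and all the random vectors are independent. A gather sampled at scale $\lambda$ in time and in both angles has on the order of $\lambda^{-3}$ samples. So the noise-to-signal ratio in the signal band is of order $\eta_\lambda=\sigma\lambda^{-3/2}$. Define
\[
 \snr=\frac{N^{1/2}\lambda^{3/2}}{\sigma^2}=\frac{(N\lambda^{-3})^{1/2}}{\eta_\lambda^2}.
\]
Let $\Pi$ be the projection onto the Neumann eigenfunctions of the Laplacian on $[-2,T-1]\times S^2$ with eigenvalues at most $(\lambda\mu)^{-2}$.

\begin{theorem}\label{thm:threshold}
Let $m_*\in M_*$.
\begin{enumerate}
\item Form $\tJ$ from the observations \eqref{eq:raw}, filtered by $\Pi$. With probability at least $1-e^{-p}$, the conclusions of Theorem \ref{thm:main}, item 1, and of Corollary \ref{cor:descent} hold with
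\[
 \epsilon\le C\Big(\mu+\frac p{\sqrt N}+\frac{p\,\mu^{-3/2}}{\snr}\Big).
\]
\item The law of the observations \eqref{eq:raw} is within $C\mu^{-3/2}\snr$, in total variation, of their law when all the sources are zero. Consequently, for any distinct $m_0,m_1\in M_*$, every estimator has error at least $\frac12\|m_0-m_1\|$ with probability at least $\frac12-C\mu^{-3/2}\snr$ for one of these two targets.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\varphi$ be the wave in $m_*$ with initial state $w=w_j$. We claim that
\begin{equation}\label{eq:H1}
 \|F[m_*]w\|_{H^1([-2,T-1]\times S^2)}\le C\|w\|/\lambda .
\end{equation}
The solution $\varphi_t$ has energy at most $\|w\|^2/\lambda^2$. By (F1) this bounds the time derivative in \eqref{eq:H1}. It also gives $\|\varphi_{tt}(t)\|\le C\|w\|/\lambda$.

If $Z$ generates a rotation about the origin, then $Z\varphi$ solves \eqref{eq:wave} in $m_*$ with forcing $-(Zm_*^2)\varphi_{tt}$. Its initial energy, and hence its energy at time $T$, is at most $C\|w\|^2/\lambda^2$. The forcing is supported in $\Omega_0$, so its values after time $T$ do not affect the radiation field for $t\le T-1$. That field is $ZF[m_*]w$, and (F1) gives \eqref{eq:H1}.

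The filtered data have the form \eqref{eq:data}, with $e_j=(\Pi-I)\one_\cD F[m_*]w_j$ and $n_j=\sigma\Pi\xi_j$. By \eqref{eq:H1}, $\|e_j\|\le\min(1,C\mu)\|w_j\|$. The rank of $\Pi$ is at most $C(\lambda\mu)^{-3}$, so we may take $\nu=C\sigma^2(\lambda\mu)^{-3/2}$. Substitute these values in Theorem \ref{thm:main}.

2. The signal in each gather is a centered Gaussian vector. Its covariance has rank at most $n_\lambda$ and eigenvalues $\sigma^2a_i\le1/n_\lambda$, by (F1). The Kullback--Leibler divergence of the gather from pure noise is
\[
 \tfrac12\sum_i\big(a_i-\log(1+a_i)\big)\le\tfrac14\sum_ia_i^2\le\frac1{4n_\lambda\sigma^4}.
\]
The divergence for all the observations is thus at most $N/(4n_\lambda\sigma^4)\le C\mu^{-3}\snr^2$. Pinsker's inequality gives the first assertion. The events that an estimate is closer than $\frac12\|m_0-m_1\|$ to $m_0$, and to $m_1$, are disjoint. Under pure noise one of them has probability at most $\frac12$, which gives the second assertion.
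\end{proof}

\noindent\textbf{Remark.} Fix the source radius $\mu$, and let $N\to\infty$ with $\lambda$ and $\sigma$ varying in any way. If $\eta_\lambda\ll(N\lambda^{-3})^{1/4}$, then with probability tending to one all stationary points lie within $O(\mu^\gamma)$ of the target. If $\eta_\lambda\gg(N\lambda^{-3})^{1/4}$, the data are asymptotically indistinguishable from noise. The threshold is sharp in its dependence on $N$, $\lambda$ and $\sigma$. We do not claim that the powers of $\mu$ are sharp.

\medskip
\noindent\textbf{Remark.} The same computation shows that one gather is within $C\mu^{-3/2}\snr/\sqrt N$ of pure noise in total variation. In the range $1\ll\snr\ll\sqrt N$, no arrival can be detected in any given gather, yet the reduced objective has no spurious stationary points.

\section*{Appendix: Microlocal Structure of the Gradient}

We prove Proposition \ref{prop:egorov}. An operator has \emph{order} $a$ if it maps $H^l(\bR^3)$ boundedly to $H^{l-a}(\bR^3)$ for all $l$. Only a bounded range of $l$ and finitely many steps of the symbol calculus are used. Every bound therefore involves finitely many derivatives of the coefficients and symbols, and this determines $k$. Functions on $\bR^3\times S^2$ are regarded as symbols of order zero. Cutting off a symbol near $\xi=0$ changes its operator by one of order $-\infty$.

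The first lemma is Egorov's theorem with parameters. Its proof is the standard construction for hyperbolic systems \cite{Ta}; compare \cite{SS} and the appendix of \cite{S21}. We include it because the remainder must be differentiated.

\begin{lemma}\label{lem:egorov}
Let $B$ be a classical pseudodifferential operator of order zero, whose symbol has compact support in $z$ and principal part $b$. For $|t|\le T$,
\[
 U_m(t)BU_m(-t)=\Op(b\circ\Phi_m^{-t})+E_m(t),
\]
where $E_m(t)$ has order $-1$. If the symbol of $B$ vanishes for $|z|\le1-4\delta$, then the first two derivatives of $E_m(t)$ with respect to $m$ exist in norm and also have order $-1$. All bounds are uniform in $m\in M$.
\end{lemma}

\begin{proof}
Let $\cC$ be complex conjugation, and write $\bar A=\cC A\cC$. Equation \eqref{eq:wave} becomes $w_t=\cG w$, where
\[
 \cG=-iL+R_0\cC,\qquad L=\tfrac12(|\nabla|m^{-1}+m^{-1}|\nabla|),\qquad R_0=\tfrac i2[\,|\nabla|,m^{-1}].
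\]
The operator $R_0$ has order zero, and its symbol expansion is supported over $\Omega_0$. Energy estimates show that $U_m(t)$ has order zero.

We seek an approximate solution $B^\circ=P_1+P_2\cC$ of $\partial_tB^\circ=[\cG,B^\circ]$. The linear and antilinear parts of this equation are
\begin{align*}
 \partial_tP_1&=-i[L,P_1]+R_0\bar P_2-P_2\bar R_0,\\
 \partial_tP_2&=-i(LP_2+P_2L)+R_0\bar P_1-P_1R_0 .
\end{align*}
Give $P_1$ the symbol $a_0+a_{-1}+\cdots$, with $P_1(0)=B$ modulo smoothing operators, and give $P_2$ the symbol $\tilde a_{-1}+\tilde a_{-2}+\cdots$. At order $-l$, the first equation is a transport equation for $a_{-l}$ along the rays. At the same order, the second determines $\tilde a_{-l-1}$ by division by $2i|\xi|/m$. The symbols are thus found in the order $a_0,\tilde a_{-1},a_{-1},\dots$. They depend smoothly on $m$, and $a_0=b\circ\Phi_m^{-t}$.

Stop when the residual $\mathcal E=\partial_tB^\circ-[\cG,B^\circ]$ has order $-5$. Its derivatives in $m$ then have the same order. Duhamel's formula gives
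\[
 B^\circ(t)-U_m(t)B^\circ(0)U_m(-t)=\int_0^tU_m(t-t')\,\mathcal E(t')\,U_m(t'-t)\,dt' .
\]
Since $B^\circ(0)-B$ has order $-1$, the first assertion follows.

Under the support hypothesis, induction shows that for $|t|\le\delta$ all the $a_{-l}$ vanish near $\Omega_0$ and all the $\tilde a_{-l}$ vanish identically. So we can arrange that $B^\circ(0)=B$ for every $m$, by adding to $P_1$ a fixed operator of order $-6$. Each derivative of $U_m$ with respect to $m$ raises its order by one, again by Duhamel's formula. The first three derivatives of the integral therefore have order at most $-2$. Derivatives of $B^\circ(t)-\Op(a_0)$ have order $-1$. This proves the second assertion.
\end{proof}

\begin{lemma}\label{lem:local}
If $w\in W_\mu(x)$, then $\|w\|_{H^{-1}}\le C\mu\|w\|$. For any smooth function $a(z,\omega)$ with compact support,
\[
 \|\Op(a)w-\Op(a(x,\cdot))w\|\le C\mu\|a\|_{C^k}\|w\| .
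\]
\end{lemma}

\begin{proof}
Write $w=|\nabla|\varphi+i\varphi_t$. The Poincar\'e inequality gives $\|\varphi\|\le C\mu\|w\|$. Hardy's inequality and duality give $\||\nabla|^{-1}\varphi_t\|\le2\mu\|\varphi_t\|$. These prove the first bound. Since $[z_i,|\nabla|]$ is bounded on $L^2$, we also have $\|(z_i-x_i)w\|\le C\mu\|w\|$.

Write $a(z,\omega)-a(x,\omega)=\sum_ia_i(z,\omega)(z_i-x_i)$ by Taylor's formula. The operator with this symbol equals $\sum_i\Op(a_i)(z_i-x_i)$ up to order $-1$, and the second bound follows.
\end{proof}

\begin{lemma}\label{lem:window}
If $m_*\in M_*$ and $w\in W_\mu(x)$, then $\|(I-\one_\cD)F[m_*]w\|\le C\mu\|w\|$.
\end{lemma}

\begin{proof}
The radiation field vanishes for $t<-2$ by finite propagation speed. Let $\varphi$ be the wave with initial state $w$, and put $T_0=T-3$. Every true ray from $x$ leaves $\Omega$ by time $2m_{\max}$, and so lies in $\{|z|>9\}$ at time $T_0$. Take a smooth $\chi_1$ supported in $\{|z|\le9\}$ and equal to $1$ for $|z|\le8$. Lemmas \ref{lem:egorov} and \ref{lem:local} give $\|\chi_1U_{m_*}(T_0)w\|\le C\mu\|w\|$. The operator $\nabla|\nabla|^{-1}$ is pseudolocal, and $\|U_{m_*}(T_0)w\|_{H^{-1}}\le C\mu\|w\|$. Hence the energy of $\varphi$ in $\{|z|\le7\}$ at time $T_0$ is at most $C\mu^2\|w\|^2$.

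The rest is an argument of Lax and Phillips \cite{LP}. Let $\varphi^0$ be the free wave with the same Cauchy data as $\varphi$ at time $T_0$. For $0\le t\le T_0$, $\varphi$ solves the free wave equation with initial data and forcing supported in $\{|z|\le2\}$. By Huygens' principle, $\varphi^0$ vanishes for $|z|<t-T_0-2$. So it solves \eqref{eq:wave} in $m_*$ for $t\ge T$, and its radiation field vanishes for $t>T-1$.

At time $T$, the difference $\varphi-\varphi^0$ is supported in $\{|z|\le4\}$. There each wave has energy at most $C\mu^2\|w\|^2$, by the local energy inequality. Apply (F1) to the difference.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:egorov}]
By \eqref{eq:backprop}, $Q_x[m]$ is the compression of $\mathcal R^TU_m(T)B_xU_m(-T)\mathcal R$, and $\mathcal R$ does not depend on $m$. The symbol \eqref{eq:symbol} satisfies the support hypothesis of Lemma \ref{lem:egorov}. This gives differentiability and item 1. It also gives
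\[
 \partial_f\big(U_m(T)B_xU_m(-T)\big)=\Op\big(\partial_f(b_x\circ\Phi_m^{-T})\big)+E',
\]
where $E'$ has order $-1$, with bound $C_s\|f\|_{C^k}$.

For item 2, \eqref{eq:backprop} and Lemma \ref{lem:window} show that $\mathcal Rd$ differs from $U_{m_*}(T)w$ by at most $C\mu\|w\|$. Conjugate the last display by $U_{m_*}(T)$, using the first assertion of Lemma \ref{lem:egorov}. The result is $\Op(\partial_f(b_x\circ\Psi_m))$ up to order $-1$, with the same type of bound. By Lemma \ref{lem:local}, we may discard the terms of order $-1$ and freeze the symbol at $z=x$, with total error $C_s\mu\|f\|_{C^k}\|w\|^2$. The quadratic form of the frozen symbol is its integral against $\pi_w$.
\end{proof}

\end{document}
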